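\documentclass[letterpaper]{article}
\usepackage{times,amsmath,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\title{Counting What Is Lost: A Short Proof, and a Correction,\\ of the Intergrams Recall Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Intergrams algorithm of Curtin, Lu, Raff and Ranade counts an $(n+1)$-gram only when its prefix is among the most frequent $n$-grams.
Their main theorem bounds the ranks and the recall of the survivors under a Zipf law.
We ask how little is needed to prove it.
As printed, the theorem cannot be proved: each of its three parts fails on an explicit dataset that satisfies its hypotheses.
We prove a corrected form of all three parts from one counting inequality, with weaker hypotheses and no case split on the Zipf exponent.
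The version with sampling noise takes three more inequalities, and its error term improves by a factor of at least $2\sqrt{k'}$, where $k'$ is the number of prefixes kept.
We also give an explicit oversampling factor at which the filter loses none of the top $k$.
\end{abstract}

\section{Introduction}

This note is built on one sentence: ``\textit{a filter cannot lose more occurrences than it throws away}''.
Intergrams~\citep{curtin2025} finds frequent $n$-grams in several passes over a dataset.
After each pass it keeps $k'=zk$ prefixes, where $z$ is an oversampling factor, and the next pass counts only their one-symbol extensions.
Theorem~1 of that paper says how good the surviving $(n+1)$-grams are, and its Theorem~2 allows for sampling noise.

The original proof looks at the mass that survives, picks a worst arrangement of it, and derives each claim from the previous one.
We bound the total weight of the \emph{missed} $(n+1)$-grams once, and read every claim directly from that bound.
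Nothing has to be known about their arrangement.

\textbf{What we prove is not the printed statement, because the printed statement is false.}
Section~\ref{sec:problems} gives the counterexamples, and Table~\ref{tab:compare} lists the repairs.
The errors concern the analysis only, and have no bearing on the reported running times or accuracies.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
\textbf{Quantity} & \textbf{Printed bound} & \textbf{Proved here}\\
\midrule
Best rank found & false: needs rounding up & same bound, rounded up\\
$j$-th best rank found & false & shift $j^{1-a}$ instead of $j$\\
Recall, $a>1$ & true, but always negative & strictly larger bound\\
Recall, $0<a<1$ & false & same bound, less one spurious term\\
Noise penalty & $\Delta(\delta)$ & at most $\Delta(\delta)/(2\sqrt{k'})$\\
\bottomrule
\end{tabular}
\caption{Theorems 1 and 2 of \citet{curtin2025} compared with ours. Here $a$ is the Zipf exponent.}
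\label{tab:compare}
\end{table}

\section{Problem Formalization and Notation}

The dataset consists of $m\ge1$ sequences, each of length at least $n$.
It contains $N>m$ occurrences of $n$-grams, and hence $N-m$ occurrences of $(n+1)$-grams.
As in the original analysis, we study one pass and count every occurrence.
Let $p$ and $q$ be the relative frequencies of $n$-grams and of $(n+1)$-grams, extended additively to sets.
Their supports have sizes $d=|\mathbf D_n|$ and $D=|\mathbf D_{n+1}|$.

List the $(n+1)$-grams as $y_1,\dots,y_D$ by decreasing frequency, and call $i$ the \emph{rank} of $y_i$.
With $M_k=\sum_{i=1}^k i^{-a}$, we say that $q$ is \emph{Zipf} with exponent $a\ge0$ if $q(y_i)=i^{-a}/M_D$ for all $i$.
The definition for $p$ is the same, with $M_d$.

The filter keeps a set $P$ of $n$-grams.
An $(n+1)$-gram is \emph{found} if its prefix is in $P$, and \emph{missed} otherwise.
Let $r_1<r_2<\cdots$ be the ranks found; any statement about $r_j$ presumes that at least $j$ are found.
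Let $B$ be the set of ranks missed.
For $1\le k\le D$, the \emph{recall} is the share of the top-$k$ mass that is found, which is the definition used in the original proof:
\[
R_k=1-\frac{1}{M_k}\sum_{i\in B,\ i\le k} i^{-a}.
\]
Given a number $\beta\le p(P)$, put
\[
\beta'=\beta-\frac{m}{N-m},\qquad E=(D^{1-a}-a)(1-\beta'),\qquad U=(1+E)^{\frac1{1-a}}-1 .
\]

Suppose that $p$ and $q$ are both Zipf with the same exponent $a\neq1$, that $P$ consists of the top $k'$ $n$-grams, and that $\beta=p(P)$.
Theorem~1 of \citet{curtin2025} then asserts
\[
\text{(P1)}\quad r_1\le U,\qquad
\text{(P2)}\quad r_j\le u+j-1,\qquad
\text{(P3)}\quad R_k\ge 1-\frac{E-a}{(k+1)^{1-a}-1},
\]
where $u$ may be read as either $r_1$ or $U$.

\section{Related Work}

The closest work is \citet{curtin2025}, and we know of no other proof or correction of their theorem.
The model and the quantity $\beta'$ are theirs.
So are the ideas of transferring mass from $n$-grams to their extensions and of comparing Zipf sums with integrals.

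Our counting inequality is not new.
It is a form of the Apriori principle~\citep{agrawal1994}, which says that a pattern is no more frequent than its parts.
\citet{berberich2012} use this principle to count $n$-grams in several passes, pruning by a frequency threshold where Intergrams prunes by rank.

Recovering the top $k$ items from a sample has been studied for itemsets by \citet{pietracaprina2010} and for Zipfian $n$-grams by \citet{raff2025}.
We need only the textbook uniform-convergence argument for empirical risk minimization~\citep[Chapter~4]{shalev2014}.
The one result we use without proof is the inequality of \citet{hoeffding1963}: if $Z$ is binomial with parameters $N$ and $\theta$, then $\Pr(|Z/N-\theta|>\eta)\le2e^{-2N\eta^2}$ for every $\eta>0$.

\section{Problems with the Printed Bounds}
\label{sec:problems}

Datasets with prescribed counts are easy to build, for any $n$.
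Choose integers $f_i>g_i\ge1$ for $i=1,\dots,d$, with $d\le256$.
For each $i$, use the $i$-th byte value to make one constant sequence of length $n+g_i$ and $f_i-g_i-1$ constant sequences of length $n$.
The constant $n$-gram on that byte occurs $f_i$ times, its only extension occurs $g_i$ times, and nothing else occurs.
Thus $D=d$, $N=\sum f_i$ and $N-m=\sum g_i$.

\begin{ex}[(P1) and (P2) fail]
\label{ex:rank}
Let $d=12$ and $T=\operatorname{lcm}(1,\dots,12)^2$, and let $\pi$ be the transposition of $11$ and $12$.
Take $f_i=6T/i^2$ and $g_i=5T/\pi(i)^2$.
These satisfy $f_i>g_i$, because $6/144>5/121$.
Both laws are exactly Zipf with $a=2$.
With $k=k'=11$ we have
\[
1-\beta'=\frac1{144M_{12}}+\frac15<\frac14,\qquad -\frac12<E<0,\qquad 0<U<1 .
\]
The ranks found are $1,\dots,10,12$.
So $r_1=1>U$, contradicting (P1).
Also $r_{11}=12$, contradicting (P2) whether $u$ is $r_1$, $U$ or $\lceil U\rceil$.
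\end{ex}

\begin{ex}[(P3) fails]
Take $(f_1,f_2)=(93,62)$ and $(g_1,g_2)=(40,60)$.
Both laws are exactly Zipf with $a=\log_2(3/2)$, so $2^{1-a}=4/3$.
With $k=k'=1$, the top $(n+1)$-gram is missed, so the recall is $0$ whether measured by mass or by number.
But $1-\beta'=0.95$ and $E=0.95(4/3-a)$, so (P3) promises a recall of at least
\[
1-3(E-a)=5.85a-2.8>0.6 .
\]
\end{ex}

The defect in (P3) is visible in the formula.
For $0<a<1$ the bound exceeds $1$ as soon as $E<a$.
For $a>1$ it is always negative, since $a-E>1$ and $0<1-(k+1)^{1-a}<1$.

Each failure traces to one step of the original proof.
For (P1), the first $r_1$ ranks are charged to the missed mass, although rank $r_1$ is found.
For (P2), the arrangement that is worst for $r_1$ is taken to be worst for every $r_j$.
For (P3), an additive $1$ is dropped when the bound on $u$ is substituted.

\section{Warmup: One Missed $(n+1)$-gram}

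For a set $X$ of $n$-grams, let $X^+$ be the set of $(n+1)$-grams whose prefix lies in $X$.
The following is all that we use about sequences.
Proofs are in the appendix.

\begin{lem}
\label{lem:prefix}
For every set $X$ of $n$-grams, $(N-m)\,q(X^+)\le N\,p(X)$.
\end{lem}

Applied to a single discarded prefix, the lemma already shows when the filter is exact.

\begin{prop}
\label{prop:exact}
Let $p$ and $q$ be Zipf with exponent $a>0$, let $P$ consist of the top $k'$ $n$-grams, and put
\[
z_0=\left(\frac{N}{N-m}\cdot\frac{M_D}{M_d}\right)^{1/a}.
\]
Every missed rank is at least $(k'+1)/z_0$.
In particular, if $k'\ge z_0k$, then $r_j=j$ for all $j\le k$, and $R_k=1$.
\end{prop}

So with oversampling $z\ge z_0$, the conclusion of (P2) does hold for $j\le k$, with $u=1$.
For $a>1$ we have $M_D/M_d\le1+d^{1-a}/(a-1)$, so $z_0$ is close to $1$ when $d$ is large and the sequences are long.
In Example~\ref{ex:rank}, $(k'+1)/z_0\approx10.95$ and rank $11$ is missed, so the bound is attained after rounding.

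\section{Theory: Recall from Missed Weight}

Now apply Lemma~\ref{lem:prefix} to all the discarded prefixes at once.
It is convenient to measure ranks on the scale
\[
F(t)=\int_1^t x^{-a}\,dx=
\begin{cases}\dfrac{t^{1-a}-1}{1-a}, & a\ne1,\\[2mm] \ln t, & a=1,\end{cases}
\]
which is strictly increasing for every $a$.
This is what removes the case split.

\begin{thm}
\label{thm:main}
Let $q$ be Zipf with exponent $a\ge0$.
Let $P$ be any set of $n$-grams with $p(P)>0$ and $p(P)\ge\beta$, and put $\Lambda=(1-\beta')(1+F(D))$.
Then, for all $j$ and $k$,
\begin{equation}
\label{eq:main}
F(r_j)<F(j)+\Lambda
\qquad\text{and}\qquad
R_k>1-\frac{\Lambda}{F(k+1)} .
\end{equation}
For $a\ne1$, these give
\[
\text{(1)}\quad r_1\le\lceil U\rceil,\qquad
\text{(2)}\quad r_j<\big(j^{1-a}+E\big)^{\frac1{1-a}},\qquad
\text{(3)}\quad R_k>1-\frac{E}{(k+1)^{1-a}-1}.
\]
A rank bound whose base is not positive, which requires $a>1$, is read as $+\infty$.
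\end{thm}

Intuitively, $\Lambda$ is a budget, and missing rank $i$ costs $i^{-a}$.
Deep ranks are cheap, so the same budget buys a longer gap further down the list.
This is why the shift in (2) is constant on the scale $F$, and not on the scale of ranks as (P2) would have it.
For $a>1$, the bound in (3) exceeds the one in (P3) by $a/(1-(k+1)^{1-a})$, so it implies (P3) in that range.
The theorem assumes nothing about the shape of $p$, and it includes $a=1$.

We turn to sampling noise.
Let the dataset be random, with $m$ and $N$ fixed.
Write $\hat p,\hat q$ for the observed frequencies and $p,q$ for their expectations.
Following \citet{curtin2025}, assume that the $n$-gram counts are multinomial with parameters $N$ and $p$.
Their Theorem~2 replaces $\beta'$ by $\beta'-\Delta(\delta)$ in (P1) and (P3), where
\[
\Delta(\delta)=4k'\sqrt{\frac{\ln(2d/\delta)}{2N}} .
\]
Their statement leaves open whether the $(n+1)$-grams are ranked by $q$ or by $\hat q$, so we cover both.

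\begin{thm}
\label{thm:noise}
Let $1\le k'\le d$ and $0<\delta<1$.
Let $P$ consist of $k'$ members of $\mathbf D_n$ with the largest observed counts, and let $\beta$ be the $p$-mass of the $k'$ most probable $n$-grams.
Put
\[
\eta=\sqrt{\frac{\ln(2d^{k'}/\delta)}{2N}} .
\]
With probability at least $1-\delta$, the following holds.
If either $q$ or $\hat q$ is Zipf and is used to define ranks and recall, then all conclusions of Theorem~\ref{thm:main} hold with $\beta'$ replaced by $\beta'-2\eta$.
Moreover $2\eta\le\Delta(\delta)/(2\sqrt{k'})$, so they also hold with $\beta'-\Delta(\delta)$.
\end{thm}

The original argument pairs each wrongly selected $n$-gram with a wrongly rejected one.
Here it is enough that $P$ has the largest observed mass among all sets of its size.

\section{Conclusion}

The recall theorem for Intergrams needs three repairs, after which it follows from the Apriori principle and the integral test.
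Hoeffding's inequality then gives the noisy version with a smaller error term.
Like the original theorems, ours treat a single pass in which all occurrences are counted.
We make no claim about once-per-sequence counts, for which Lemma~\ref{lem:prefix} can fail.

\begin{thebibliography}{9}

\bibitem[Agrawal and Srikant(1994)]{agrawal1994}
Agrawal, R.; and Srikant, R. 1994.
Fast Algorithms for Mining Association Rules in Large Databases.
In \emph{Proc.\ VLDB}, 487--499.

\bibitem[Berberich and Bedathur(2012)]{berberich2012}
Berberich, K.; and Bedathur, S. 2012.
Computing n-Gram Statistics in MapReduce.
arXiv:1207.4371.

\bibitem[Curtin et~al.(2025)]{curtin2025}
Curtin, R.~R.; Lu, F.; Raff, E.; and Ranade, P. 2025.
Intermediate N-Gramming: Deterministic and Fast N-Grams For Large N and Large Datasets.
arXiv:2511.14955. Also in \emph{Proc.\ AAAI} 40(17), 2026.
All statements discussed here are those of the arXiv version.

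\bibitem[Hoeffding(1963)]{hoeffding1963}
Hoeffding, W. 1963.
Probability Inequalities for Sums of Bounded Random Variables.
\emph{Journal of the American Statistical Association}, 58(301): 13--30.

\bibitem[Pietracaprina et~al.(2010)]{pietracaprina2010}
Pietracaprina, A.; Riondato, M.; Upfal, E.; and Vandin, F. 2010.
Mining Top-K Frequent Itemsets Through Progressive Sampling.
arXiv:1006.5235.

\bibitem[Raff et~al.(2025)]{raff2025}
Raff, E.; Curtin, R.~R.; Everett, D.; Joyce, R.~J.; and Holt, J. 2025.
Zipf-Gramming: Scaling Byte N-Grams Up to Production Sized Malware Corpora.
In \emph{Proc.\ CIKM}. arXiv:2511.13808.

\bibitem[Shalev-Shwartz and Ben-David(2014)]{shalev2014}
Shalev-Shwartz, S.; and Ben-David, S. 2014.
\emph{Understanding Machine Learning: From Theory to Algorithms}.
Cambridge University Press.

\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:prefix}]
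Every position at which a member of $X^+$ starts is a position at which a member of $X$ starts.
The two sides of the inequality count these two kinds of position.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exact}]
If $y_r$ is missed, its prefix $x$ is outside the top $k'$.
Lemma~\ref{lem:prefix} with $X=\{x\}$ gives
\[
(N-m)\frac{r^{-a}}{M_D}\le Np(x)\le N\frac{(k'+1)^{-a}}{M_d},
\]
which rearranges to $r\ge(k'+1)/z_0$.
If $k'\ge z_0k$, this forces $r>k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $x^{-a}$ is nonincreasing, $M_D\le1+F(D)$ and $F(t)-F(s)\le\sum_{i=s}^{t-1}i^{-a}$ for integers $1\le s\le t$.
Lemma~\ref{lem:prefix}, applied to the complement of $P$, bounds the missed weight:
\[
L:=\sum_{i\in B}i^{-a}\;\le\;M_D\,\big(1-p(P)\big)\Big(1+\frac m{N-m}\Big)\;<\;M_D(1-\beta')\;\le\;\Lambda .
\]
The strict inequality uses $1-p(P)\le1-\beta$ and $1-p(P)<1$.

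Exactly $r_j-j$ of the ranks $1,\dots,r_j-1$ are missed.
They weigh at least as much as the last $r_j-j$ ranks in that range, so
\[
F(r_j)-F(j)\le\sum_{i=j}^{r_j-1}i^{-a}\le L<\Lambda .
\]
For the recall, $1-R_k\le L/M_k<\Lambda/F(k+1)$.
This proves~\eqref{eq:main}.

For $a\ne1$ we have $E=(1-a)\Lambda$.
Substituting this gives (3), and inverting the increasing function $F$ gives (2).
At $j=1$, (2) says $r_1<U+1$, which is (1) because $r_1$ is an integer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
There are at most $d^{k'}$ sets $X\subseteq\mathbf D_n$ of size $k'$, and for each of them $N\hat p(X)$ is binomial with parameters $N$ and $p(X)$.
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ they all satisfy $|\hat p(X)-p(X)|\le\eta$.
On this event, with $K$ the set of the $k'$ most probable $n$-grams,
\[
p(P)\;\ge\;\hat p(P)-\eta\;\ge\;\hat p(K)-\eta\;\ge\;\beta-2\eta .
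\]
So $p(P)$ and $\hat p(P)$ are both at least $\beta-2\eta$, and both are positive.

The proof of Theorem~\ref{thm:main} uses the dataset only through Lemma~\ref{lem:prefix}.
That lemma holds for $(\hat p,\hat q)$.
Taking expectations for each fixed $X$ shows that it also holds for $(p,q)$, for every $X$.
Theorem~\ref{thm:main} therefore applies to either pair, with $\beta-2\eta$ or any smaller number in place of $\beta$.
Finally, $\ln(2d^{k'}/\delta)\le k'\ln(2d/\delta)$ gives $2\eta\le\Delta(\delta)/(2\sqrt{k'})$.
\end{proof}

\end{document}
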